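\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\inp}{|\mathcal{I}|}
\DeclareMathOperator{\poly}{poly}

\begin{document}
\title{Messaging Strategies for Incentivizing Agents\\ with Lagged Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a dynamic system with horizon $T$ in which a designer uses private messages and its own actions to incentivize prescribed strategies. For myopic agents, Sun and Nayyar solve this problem by a backward sequence of linear programs, provided that beliefs given the common record of play do not depend on strategies. We keep their assumptions for the designer's record but let it reach the agents $\ell$ periods late, so that the agents' common belief can depend on the designer's strategy. We give a backward-inductive algorithm that reduces to theirs when $\ell=0$. Suppose that the agents are myopic, stage rewards lie in $[0,1]$, and the problem without lag is feasible. For $\ell\ge1$, the algorithm comes within $\beta$ of the globally optimal total reward and satisfies sequential rationality within $\varepsilon$ at every time and every realization of the common information. Its running time is $D^{O((\ell/\varepsilon)\log(T/\beta))}$ times a polynomial in the size of the model and its table of beliefs, where $D$ bounds the sizes of the stage spaces. Under the Exponential Time Hypothesis, this exponent is optimal up to an absolute constant for $\beta=1/4$ and all fixed $\ell\ge1$ and $\varepsilon\le1/64$. We also treat feasible problems with non-myopic agents who discount the future, when the record includes all observations, messages and actions and the agents recall their own. A variant of the algorithm then loses no reward and meets the constraints of each time within $\varepsilon$ with probability at least $1-\beta$. It runs in polynomial time when $\ell$, $\varepsilon$, $\beta$ and the discount factor are fixed.
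\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} a dynamic game with asymmetric information, the meaning of an observation usually depends on the strategies that produced it. This dependence obstructs backward induction, because the problem faced at a late stage is not defined until the earlier strategies are known. It disappears for certain information structures, such as one-step delayed sharing, where the belief given the common information is the same under all strategies \cite{NGLB}. It returns when information is shared with a delay of two or more steps \cite{NMT}.

The same obstacle arises in information design, where a designer commits to a disclosure rule in order to influence strategic agents \cite{KG,BM}. Early dynamic models have an uncontrolled state \cite{Ely,RSV}. For controlled systems, efficient algorithms are known when the agents' beliefs at the start of a period do not depend on the designer's past strategy. Linear programming handles a myopic agent \cite{GMRS}. Recursions over promised values give approximation schemes for one non-myopic agent \cite{GMMR,BCMM} and, with approximate incentives, for several \cite{GM}. A model with fully symmetric information is studied in \cite{SN26}.

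Our starting point is the work of Sun and Nayyar \cite{SN}. Their designer maximizes its total reward subject to \emph{common information based sequential rationality} (CISR): the prescribed strategies must be optimal for the agents at every time and every realization of the common information. Under strategy-independent beliefs, they prove that a backward sequence of linear programs is globally optimal for myopic agents \cite[Theorem 3]{SN}. They point to strategy-dependent beliefs as the difficulty in going further.

The closest work that allows such beliefs is that of Iyer, Xu and Zu \cite{IXZ}, whose short-lived receivers see the history of a controlled chain with a lag. For an average-reward objective, they obtain linear programs when the lag is zero or infinite, and a near-optimal mechanism when it is large. For a general lag they obtain bilinear programs over mechanisms with a fixed memory. Zhang and Sandholm \cite{ZS} compute optimal mediated equilibria by linear programming on the game tree, which can be exponentially large in the horizon. Observation lags also appear in folk theorems for repeated games \cite{FIK}. We know of no earlier algorithm that approximates the optimum over all designer strategies, for a fixed positive lag, in time quasi-polynomial in the horizon and the stage spaces.

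We consider the model of \cite{SN} with one change. The record of play, which the designer sees at once, reaches the agents $\ell$ periods late. In the meantime each agent may see part of it privately. Let $D$ bound the sizes of the stage spaces and let stage rewards lie in $[0,1]$. Running times below omit a factor polynomial in the input, which includes a table of the beliefs given the designer's record. We prove three results.
\begin{enumerate}
\item For myopic agents, and under the hypotheses of \cite[Theorem 3]{SN} on the system without lag, we extend that theorem to every lag (Theorem~\ref{thm:main}). For $\ell\ge1$, time $D^{O((\ell/\varepsilon)\log(T/\beta))}$ suffices to come within $\beta$ of the optimal total reward while violating no CISR inequality by more than $\varepsilon$. No mixing or strict feasibility condition is needed. The same algorithm is exact when $\ell=0$, and it is exact for every lag if it is given time polynomial in the number of records.
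\item Under the Exponential Time Hypothesis, the exponent $(\ell/\varepsilon)\log T$ is optimal up to an absolute constant, for $\beta=1/4$ and all fixed $\ell\ge1$ and $\varepsilon\le1/64$ (Theorem~\ref{thm:lower}). Thus one period of lag changes the complexity of approximation from polynomial to quasi-polynomial.
\item Suppose that the agents have discount factor $\gamma<1$, that the problem is feasible, and that records are complete in the sense of Assumption~\ref{as:complete}. If the inequalities at each time need only hold within $\varepsilon$ with probability $1-\beta$, then at least the optimal reward can be attained in polynomial time for fixed $\ell,\gamma,\varepsilon,\beta$ (Theorem~\ref{thm:nonmyopic}).
\end{enumerate}

Our approach avoids tracking the agents' beliefs. The designer follows a short plan that is exactly incentive compatible, and at hidden random times it replaces the plan by a new one. A myopic agent's incentives are disturbed only if a restart occurred during the last $\ell$ periods. This event has small probability given \emph{any} realization of the common information. The best plan for each starting point solves a linear program, and these programs can be solved backward in time.

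Several ingredients are standard. The programs use occupation measures and the sequence form \cite{vS,ZS}, the hidden randomization is removed as in \cite{DS}, and cutting the horizon at random resembles Baker's shifting technique \cite{Baker}. The lower bound uses Blom's symmetric shares \cite{Blom}, Freivalds' random test \cite{Frei}, a distinguishing test in the spirit of \cite{GMW}, and an induction of the kind used for the Lov\'asz local lemma \cite{EL}.

\emph{Notation:} Capital letters denote random variables and lower case letters their values. We write $U^{0:K}=(U^0,\dots,U^K)$, $x_+=\max\{x,0\}$ and $0^0=1$. The indicator of an event is $\ind\{\cdot\}$, and $cz$ is the string $c$ followed by $z$.

\emph{Organization:} Section~\ref{sec:model} gives the model, and Section~\ref{sec:reform} puts the myopic constraints in linear form. Section~\ref{sec:alg} develops the algorithm. Section~\ref{sec:myopic} states its guarantee and the matching lower bound. Section~\ref{sec:nonmyopic} treats non-myopic agents, and Section~\ref{sec:conc} concludes. The theorems are proved in the appendices.

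\section{Model and Problem Formulation}\label{sec:model}
We first recall the model of \cite{SN}. There are a designer, indexed by $0$, and $K$ agents. All variables take finitely many values. At time $t\in\{1,\dots,T\}$ the state is $X_t$, player $i$ has private information $P^i_t$, and the \emph{record} is $C_t$. The designer draws
\[
A_t=(M_t^{1:K},U^0_t)\sim g_t(\cdot\mid P^0_t,C_t),
\]
sends $M^i_t$ privately to agent $i$, and takes action $U^0_t$. Agent $i$ then takes action $U^i_t$. Player $i$ receives $r^i_t(X_t,U_t^{0:K})\in[0,1]$, and $X_{t+1}=f_t(X_t,U_t^{0:K},N_t)$. The noise variables $N_t\sim Q_t$ are independent of each other and of $(X_1,P_1^{0:K},C_1)$, which has a given law.

\begin{assumption}\label{as:evolve}
$P^0_{t+1}$ is a fixed function of $(X_t,P^0_t,U_t^{0:K},M_t^{1:K},N_t)$, and for $i\ge1$, $P^i_{t+1}$ is a fixed function of $(X_t,P^i_t,U_t^{0:K},M^i_t,N_t)$. Further, $C_{t+1}=(C_t,Z_{t+1})$, where the increment $Z_{t+1}$ is a fixed function of $(X_t,P_t^{0:K},U_t^{0:K},M_t^{1:K},N_t)$.
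\end{assumption}

\begin{assumption}\label{as:belief}
Consider all strategy profiles in which $U^i_t$ is a function of $(M^i_t,P^i_t,C_t)$. The conditional law of $(X_t,P_t^{0:K})$ given $C_t=c$ is the same under all such profiles that give $c$ positive probability.
\end{assumption}

We denote this law by $\pi_t(\cdot\mid c)$, and we let $\mathcal C_t$ be the set of records that have positive probability under some such profile.

\emph{Lagged information:} In \cite{SN} the agents know $C_t$. We fix a lag $\ell\ge0$ and put $\lambda(t)=\max\{1,t-\ell\}$. At time $t$, agent $i$ knows only
\begin{equation}\label{eq:info}
C_{\lambda(t)},\qquad O^i_t=\big(o^i_j(Z_j)\big)_{\lambda(t)<j\le t},\qquad P^i_t,\qquad M^i_t,
\end{equation}
where the $o^i_j$ are arbitrary fixed functions. The \emph{common information} is $C_{\lambda(t)}$. For $\ell\ge1$, the law of $X_t$ given the common information depends in general on the strategies used since time $\lambda(t)$.

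\emph{Prescribed strategies and summaries:} The designer wants agent $i$ to use a given strategy $h^i$, where $h^i_t$ is a function of \eqref{eq:info}. Its total expected reward under $(g,h)$ is $J(g)$. We fix a \emph{summary} $S_t=s_t(C_t)$ with range $\mathcal S_t=s_t(\mathcal C_t)$. We require that $S_{t+1}$ be a function of $(S_t,Z_{t+1})$, and that $\pi_t$ and $h_t$ depend on the record only through $S_t$. The choice $S_t=C_t$ is always allowed. The choice $S_t=\pi_t(\cdot\mid C_t)$ corresponds to \cite[Theorem 4]{SN}.

\emph{Example (delayed sharing):} Let $P^0_t=X_t$, let $P^i_t$ be a function of $X_t$, and let
\begin{equation}\label{eq:ds}
C_1=\emptyset,\qquad Z_{t+1}=(X_t,A_t,U_t^{1:K}),\qquad o^i_{t+1}(Z_{t+1})=(P^i_t,M^i_t,U^i_t).
\end{equation}
Each agent remembers what it has seen and done, and everything is shared after $\ell+1$ steps. Both assumptions hold, because the last increment and the dynamics determine the law of $X_t$. For the obedient strategies $U^i_t=M^i_t$, the last increment is a summary. The lag matters even in small cases. Let $X_1=X_2$ be a fair bit, and at time $2$ pay a single agent $\ind\{U^1_2=X_2\}$ and the designer $\ind\{U^1_2=1\}$. Under obedience the designer can earn $1/2$ with lag $0$ and $1$ with lag $1$.

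\emph{Incentive compatibility:} For $b\in\mathcal C_r$, the \emph{continuation from $b$} starts at time $r$ with $C_r=b$ and $(X_r,P_r^{0:K})\sim\pi_r(\cdot\mid b)$. Its law under $(g,h)$ is $\PP^g_b$. This is the conditional law given $C_r=b$ whenever $b$ has positive probability. As in \cite{SN}, it is also defined off the path of play.

\begin{definition}\label{def:cisr}
Let $\gamma\in[0,1)$ be the agents' discount factor, with $\gamma=0$ for myopic agents. For $b\in\mathcal C_{\lambda(t)}$, the \emph{gain} $\Gamma^i_t(g;b)$ is the largest increase in the expectation of
\[
(1-\gamma)\sum_{j=t}^T\gamma^{j-t}r^i_j(X_j,U_j^{0:K}),
\]
in the continuation from $b$, that agent $i$ can obtain by replacing $h^i_{t:T}$ with another strategy based on \eqref{eq:info}. We call $g$ \emph{$\varepsilon$-CISR} if $\Gamma^i_t(g;b)\le\varepsilon$ for all $i$, $t$ and $b\in\mathcal C_{\lambda(t)}$.
\end{definition}

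\begin{problem}\label{prob}
Maximize $J(g)$ over all $0$-CISR designer strategies $g$.
\end{problem}

We write $J^*$ for the optimal value, and $J^*_\varepsilon$ for the maximum over $\varepsilon$-CISR strategies. By compactness, each maximum is attained if its feasible set is nonempty. For $\ell=0$ and $\gamma=0$, Problem~\ref{prob} is \cite[Problem 3]{SN}.

\section{Reformulation of the CISR Constraints}\label{sec:reform}
In this section and the next two, $\gamma=0$.

In any continuation, and under any strategies, the law of $(X_t,P_t^{0:K})$ given $C_t$ is $\pi_t(\cdot\mid C_t)$. To see this, use a profile that reaches the starting record, switch there to the given strategies, and apply Assumption~\ref{as:belief}. We can therefore work with the record alone.

A \emph{rule} $\phi$ assigns a distribution $\phi(\cdot\mid p^0)$ over values of $A_t$ to each $p^0$. We write $g(c)$ for the rule that $g$ uses at record $c$. Suppose that the summary is $s$, the designer uses $\phi$, and the agents follow $h_t$. Then $(X_t,P_t^{0:K},A_t,N_t)$ has law $\pi_t(x,p^{0:K}\mid s)\phi(a\mid p^0)Q_t(n)$. Under this law define
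\begin{align*}
R_t(s,\phi)&=\E\big[r^0_t(X_t,U_t^{0:K})\big],\qquad\qquad F_t(z\mid s,\phi)=\PP(Z_{t+1}=z),\\
G^i_t(p,m,u\mid s,\phi)&=\E\Big[\ind\{P^i_t=p,M^i_t=m\}\big(r^i_t(X_t,u,U_t^{-i})-r^i_t(X_t,U_t^{0:K})\big)\Big],
\end{align*}
where $(u,U^{-i}_t)$ is $U_t^{0:K}$ with $U^i_t$ replaced by $u$. These functions are linear in $\phi$, and we extend them linearly to all arrays $\phi$. We also write a record in place of its summary.

Given the common information, a deviation of agent $i$ at time $t$ is a map $\sigma$ from triples $(o,p,m)$ to actions. Put
\[
\Delta^\sigma_t(c,\phi)=\sum_{p,m}G^i_t\big(p,m,\sigma(O^i_t(c),p,m)\mid c,\phi\big).
\]
This is linear in $\phi$, and it is at most $1$ for every rule $\phi$.

\begin{lemma}\label{lem:linear}
We have $\Gamma^i_t(g;b)=\max_\sigma\E^g_b[\Delta^\sigma_t(C_t,g(C_t))]$. This gain is zero if and only if
\begin{equation}\label{eq:ic}
\sum_{c:\,O^i_t(c)=o}\PP^g_b(C_t=c)\,G^i_t(p,m,u\mid c,g(c))\le0\qquad\text{for all }o,p,m,u.
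\end{equation}
\end{lemma}
\begin{proof}
The first claim follows by conditioning on $C_t$. The maximum can be taken separately for each $(o,p,m)$. Hence the gain is the sum over these triples of the maximum over $u$ of the left side of \eqref{eq:ic}. Each such maximum is nonnegative, because the prescribed action is determined by $(b,o,p,m)$ and gives zero.
\end{proof}

Call $\phi$ \emph{safe} at $(t,s)$ if $G^i_t(p,m,u\mid s,\phi)\le0$ for all $i,p,m,u$. By Lemma~\ref{lem:linear}, the problem without lag is feasible if and only if a safe rule exists for all $t$ and $s\in\mathcal S_t$. This is exactly the case in which the algorithm of \cite{SN} returns a strategy. We assume it for myopic agents, and we fix one safe rule for each $(t,s)$ by linear programming.

\section{Backward Induction with Hidden Restarts}\label{sec:alg}
Fix a depth $k\ge1$ and a restart probability $\delta\in[0,1]$. We define values $V_\tau(s)$ backward in time, starting from $V_{T+1}=0$.

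Fix $\tau$ and $s\in\mathcal S_\tau$. A \emph{node} is a string $w=(z_{\tau+1},\dots,z_t)$ with $\tau\le t\le\min\{T,\tau+k-1\}$ that can follow $s$ under $h$ and some designer strategy. Its time is $t(w)=\tau+|w|$, and it leads to a summary $s(w)$. The linear program $\mathbf{LP}_\tau(s)$ has variables $\mu_w$ and $y_w(a\mid p^0)\ge0$ for each node:
\begin{align}
V_\tau(s)=\max\quad&\sum_w(1-\delta)^{|w|}\Big[R_{t(w)}(s(w),y_w)+\delta\sum_zF_{t(w)}(z\mid s(w),y_w)\,V_{t(w)+1}(s(wz))\Big]\label{eq:obj}\\
\text{s.t.}\quad&\mu_\emptyset=1,\qquad\sum_ay_w(a\mid p^0)=\mu_w\quad\text{for all }w,p^0,\label{eq:mass}\\
&\mu_{wz}=F_{t(w)}(z\mid s(w),y_w)\quad\text{for all nodes }wz,\label{eq:flow}\\
&\sum_{\substack{w\text{ extends }b\\ t(w)=t,\ O^i_t(w)=o}}G^i_t(p,m,u\mid s(w),y_w)\le0.\label{eq:lpic}
\end{align}
Constraint \eqref{eq:lpic} is imposed for all $i,o,p,m,u$, all $t\le\min\{T,\tau+k-1\}$ with $\lambda(t)\ge\tau$, and all nodes $b$ with $t(b)=\lambda(t)$.

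Any assignment of rules to nodes gives a solution of \eqref{eq:mass}--\eqref{eq:flow}: let $\mu_w$ be the probability of reaching $w$, and let $y_w$ be $\mu_w$ times the rule at $w$. Conversely, every solution arises in this way from the rules $y_w/\mu_w$, by induction on $|w|$. The safe rules also satisfy \eqref{eq:lpic}. So the program is feasible, and it is clearly bounded.

\begin{definition}
Fix an optimal vertex of $\mathbf{LP}_\tau(s)$. The \emph{plan} for $(\tau,s)$ uses the rule $y_w/\mu_w$ at each node with $\mu_w>0$. It uses the safe rule after every other string, including all strings of length at least $k$.
\end{definition}

\begin{lemma}\label{lem:plan}
Start the plan for $(\tau,s)$ at a record with summary $s$. If $\lambda(t)\ge\tau$ and the plan reaches $b\in\mathcal C_{\lambda(t)}$ with positive probability, then the plan satisfies \eqref{eq:ic} at $(t,b)$ for every agent.
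\end{lemma}
\begin{proof}
If $t<\tau+k$, divide \eqref{eq:lpic} by the probability of reaching $b$. Otherwise all rules at time $t$ are safe, and each term of \eqref{eq:ic} is nonpositive.
\end{proof}

We want the designer to start a new plan with probability $\delta$ in each period. A designer strategy cannot remember private coin tosses, so we replace the tosses by posterior weights. For $c\in\mathcal C_t$ and $\tau\le t$, let $c_\tau$ be the prefix of $c$ at time $\tau$. Let $\phi^\tau(c)$ be the rule used at $c$ by the plan started at $c_\tau$. We define probability vectors $\alpha_c$ on $\{1,\dots,t\}$ and a strategy $g$ as follows. For $c\in\mathcal C_1$, put $\alpha_c(1)=1$. For $c\in\mathcal C_t$, put
\begin{align}
g(c)&=\sum_{\tau\le t}\alpha_c(\tau)\phi^\tau(c),\label{eq:g}\\
\alpha_{cz}(\tau)&=(1-\delta)\,\frac{\alpha_c(\tau)F_t(z\mid c,\phi^\tau(c))}{F_t(z\mid c,g(c))}\quad(\tau\le t),\qquad\alpha_{cz}(t+1)=\delta.\label{eq:alpha}
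\end{align}
If the denominator is zero, put $\alpha_{cz}(t+1)=1$ instead. By induction on $t$,
\begin{equation}\label{eq:inv}
\alpha_c(\tau)>0\quad\Longrightarrow\quad\text{the plan started at $c_\tau$ reaches $c$ with positive probability.}
\end{equation}

\begin{algorithm}[ht]
\caption{}\label{alg}
\begin{algorithmic}
\State $V_{T+1}\gets0$
\For{$\tau=T,\dots,1$ and each $s\in\mathcal S_\tau$}
\State Solve $\mathbf{LP}_\tau(s)$, and store $V_\tau(s)$ and the plan for $(\tau,s)$.
\EndFor
\State \Return $\widehat V=\E[V_1(S_1)]$ and the strategy $g$, represented by the plans and \eqref{eq:g}--\eqref{eq:alpha}.
\end{algorithmic}
\end{algorithm}

To analyze $g$ we use the \emph{restart chain} $(C_t,\Theta_t)$. From $(c,\tau)$ at time $t$, draw $Z_{t+1}\sim F_t(\cdot\mid c,\phi^\tau(c))$. Then toss an independent coin. With probability $\delta$ restart by setting $\Theta_{t+1}=t+1$, and otherwise keep $\Theta_{t+1}=\tau$.

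\begin{lemma}\label{lem:mix}
Start the restart chain at any $b\in\mathcal C_r$ with $\Theta_r\sim\alpha_b$. For $t\ge r$ and every function $\Psi(c,\phi)$ that is linear in $\phi$,
\[
\E^g_b\big[\Psi(C_t,g(C_t))\big]=\E\big[\Psi(C_t,\phi^{\Theta_t}(C_t))\big].
\]
\end{lemma}
\begin{proof}
By \eqref{eq:g} it suffices to show that $\PP(C_t=c,\Theta_t=\tau)=\PP^g_b(C_t=c)\,\alpha_c(\tau)$. This holds at time $r$. Suppose it holds at time $t$. For $\tau\le t$, the chain then gives $(cz,\tau)$ probability
\[
\PP^g_b(C_t=c)\,\alpha_c(\tau)\,F_t(z\mid c,\phi^\tau(c))\,(1-\delta).
\]
By linearity of $F_t$, it gives $(cz,t+1)$ probability $\PP^g_b(C_t=c)F_t(z\mid c,g(c))\,\delta$. By \eqref{eq:alpha}, these are the required values. If $F_t(z\mid c,g(c))=0$, both sides vanish.
\end{proof}

\section{Myopic Agents: Global Guarantee and a Matching Lower Bound}\label{sec:myopic}
\begin{theorem}\label{thm:main}
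Let $\gamma=0$. Suppose that Assumptions~\ref{as:evolve} and~\ref{as:belief} hold and that the problem without lag is feasible. For every $\ell\ge0$, $k\ge1$ and $\delta\in[0,1]$, the strategy $g$ returned by Algorithm~\ref{alg} is $\big(1-(1-\delta)^\ell\big)$-CISR, and
\[
J(g)\ \ge\ \widehat V\ \ge\ J^*-T\,(T-k)_+\,(1-\delta)^k.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Take $\ell=0$, $k=1$ and $\delta=1$. Both errors vanish, and $\mathbf{LP}_\tau(s)$ is the stage program of \cite{SN}. Theorem~\ref{thm:main} therefore contains the global optimality theorem of that paper, together with its reduction to one program per belief.

\subsection{Computational Considerations}
An instance $\mathcal I$ lists the model in rational tables, one set for each time. It also lists the summaries, their transitions and their beliefs. Its length is $\inp$. Let $D$ be the maximum of $2$, $K$, and the numbers of values of $X_t$, $P_t^{0:K}$, $A_t$, $U_t^{1:K}$, $N_t$ and $Z_t$ over all $t$. For delayed sharing with obedience, the tables have $\poly(D,T)$ entries. Computing a strategy within a time bound means computing a description from which each $g(c)$ can be evaluated within that bound. All numerical parameters are rational, and their encodings count as part of the input.

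\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item For every lag, an exactly optimal strategy can be computed in time polynomial in $\inp$ and $\sum_t|\mathcal C_t|$.
\item For $\ell\ge1$ and $\varepsilon,\beta\in(0,1/2]$, an $\varepsilon$-CISR strategy $g$ and a number $\widehat V$ with $J^*-\beta\le\widehat V\le J(g)\le J^*_\varepsilon$ can be computed in time
\[
\poly(\inp)\,D^{O((\ell/\varepsilon)\log(T/\beta))}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
For the first part take $\delta=0$ and $k=T$. Each program has at most $\sum_t|\mathcal C_t|$ nodes. For the second take $\delta=\varepsilon/\ell$ and $k=\lceil(\ell/\varepsilon)\ln(T^2/\beta)\rceil$. Each program has $D^{O(k)}$ variables and constraints.

It remains to bound the lengths of the numbers. The feasible regions do not involve $V$, so their vertices have length polynomial in $\inp$ and the number of nodes. Each $V_\tau(s)\in[0,T]$ is an affine function of later values, with coefficients of such length. The product of the denominators of all these coefficients is a common denominator for all the values, and its length is within the stated bounds. Finally, up to normalization, \eqref{eq:alpha} is a linear update that is applied at most $T$ times.
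\end{proof}

The first part is an analogue, for CISR, of the known programs on game trees \cite{ZS}. The second avoids enumerating the records. Its exponent cannot be improved under the Exponential Time Hypothesis (ETH) \cite{IP}. This hypothesis states that, for some $c_0>0$, no deterministic algorithm decides satisfiability of 3-CNF formulas with $n$ variables in time $O(2^{c_0n})$.

\begin{theorem}\label{thm:lower}
Assume ETH. There is an absolute constant $\kappa>0$ with the following property. For every fixed $\ell\ge1$ and $\varepsilon\in(0,1/64]$, no deterministic algorithm computes a number in $[J^*-1/4,\,J^*_\varepsilon]$ in time
\[
\poly(\inp)\,D^{\kappa(\ell/\varepsilon)\log T},
\]
or in time $\inp^{o(\log\inp)}$. This holds even for two myopic agents, obedient strategies, the delayed sharing structure \eqref{eq:ds}, and instances that are feasible without lag.
\end{theorem}
\begin{proof}
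See Appendix~\ref{app:lower}.
\end{proof}

In the proof, the designer announces a truth assignment that is much too large to be stored in the state. The state keeps only a random linear share of it, which the designer must renew every $\ell$ periods. An agent profits whenever it can tell the old share from the new one. This forces the shares to stay correct, with non-negligible probability, until a clause is checked.

\section{Non-Myopic Agents}\label{sec:nonmyopic}
A non-myopic agent may comply today because of what the designer will do later. Ending a plan with safe rules can then destroy earlier incentives. We instead force a restart after $k$ periods, which leaves a small set of exceptional realizations. We also need the following condition, which holds for \eqref{eq:ds}.

\begin{assumption}[Complete records]\label{as:complete}
$Z_{t+1}$ determines $(P_t^{0:K},A_t,U_t^{1:K})$, and $o^i_{t+1}(Z_{t+1})$ determines $(P^i_t,M^i_t,U^i_t)$.
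\end{assumption}

\begin{theorem}\label{thm:nonmyopic}
Let $\gamma\in[0,1)$. Suppose that Assumptions~\ref{as:evolve}--\ref{as:complete} hold and that Problem~\ref{prob} is feasible. For $\varepsilon,\beta\in(0,1/2]$, put
\[
\Lambda=\Big\lceil\frac{\ln(8/\varepsilon)}{1-\gamma}\Big\rceil,\qquad\delta=\frac{\varepsilon}{4(\ell+\Lambda)},\qquad k=\ell+\Lambda+\Big\lceil\frac1\delta\ln\frac2{\varepsilon\beta}\Big\rceil.
\]
In time $\poly(\inp)D^{O(k)}$ one can compute a designer strategy $g$ with $J(g)\ge J^*$ such that
\[
\PP\Big(\max_i\Gamma^i_t(g;C_{\lambda(t)})>\varepsilon\Big)\le\beta\qquad\text{for each }t.
\]
Here the record is generated by $g$ and arbitrary strategies of the agents.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:nonmyopic}.
\end{proof}

The depth $k$ depends on neither the horizon nor the number of agents. Since the probability bound holds for arbitrary strategies, the agents cannot make the exceptional realizations likely by deviating earlier.

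\section{Discussion and Conclusion}\label{sec:conc}
\subsection{Scope of the Guarantees}
The error $\varepsilon$ relaxes the CISR inequalities in the form used in \cite{SN}. It is conditional on the common information and averaged over the agent's private information and message. The benchmark $J^*$ is the optimum over all history-dependent strategies that satisfy the constraints exactly.

For myopic agents under delayed sharing, Theorems~\ref{thm:lower} and~\ref{thm:nonmyopic} show the cost of imposing the constraints at every realization. Under ETH this requirement takes quasi-polynomial time, whereas excusing a fixed small probability at each time permits polynomial time.

Theorem~\ref{thm:nonmyopic} does not cover undiscounted agents, and we do not claim that its exponent is optimal. Its interest lies in positive lags. Without lag, stronger guarantees are known in related models \cite{GMMR,BCMM,GM}. We have not treated the average-reward problem of \cite{IXZ}.

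\subsection{Conclusion}
Backward induction by linear programming extends to agents who receive the designer's record late, although their beliefs then depend on the designer's strategy. Stage rules are replaced by short plans, and the plans are joined by hidden restarts. For myopic agents and constant loss of reward, plans of depth $O((\ell/\varepsilon)\log T)$ suffice. For small fixed $\varepsilon$, ETH implies that no algorithm improves the resulting exponent by more than a constant factor.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\emph{Incentives:} Fix an agent, a time $t$, a record $b\in\mathcal C_r$ with $r=\lambda(t)$, and a deviation $\sigma$. By Lemmas~\ref{lem:linear} and~\ref{lem:mix}, the deviation gains
\[
\E\big[\Delta^\sigma_t(C_t,\phi^{\Theta_t}(C_t))\big]
\]
in the restart chain started at $b$. Let $E$ be the event that no restart occurs at times $r+1,\dots,t$. It is independent of $\Theta_r$ and has probability $(1-\delta)^{t-r}\ge(1-\delta)^\ell$.

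Given $E$ and $\Theta_r=\tau$, the chain follows the plan started at $b_\tau$. By \eqref{eq:inv}, that plan reaches $b$ with positive probability. By Lemma~\ref{lem:plan}, the conditional expectation of $\Delta^\sigma_t$ is therefore nonpositive. Outside $E$ we use $\Delta^\sigma_t\le1$. Hence the gain is at most $1-(1-\delta)^\ell$. This argument does not require $b$ to have positive probability under $g$.

\emph{The bound $J(g)\ge\widehat V$:} Let $Y_\tau(c)\ge0$ be the expected reward-to-go of the restart chain from $(C_\tau,\Theta_\tau)=(c,\tau)$, with $Y_{T+1}=0$. Splitting at the first restart gives
\[
Y_\tau(c)=\sum_{j=0}^{T-\tau}(1-\delta)^j\,\E\big[R_{\tau+j}(C_{\tau+j},\phi^\tau(C_{\tau+j}))+\delta\,Y_{\tau+j+1}(C_{\tau+j+1})\big],
\]
where the expectation is under the plan started at $c$, without restarts. Drop the nonnegative terms with $j\ge k$ and compare with \eqref{eq:obj}. Backward induction gives $Y_\tau(c)\ge V_\tau(s_\tau(c))$. By Lemma~\ref{lem:mix}, $J(g)=\E[Y_1(C_1)]\ge\widehat V$.

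\emph{Comparison with the optimum:} The safe rules show that Problem~\ref{prob} is feasible. Let $g^*$ be optimal, and let $W_t(c)$ be its expected reward-to-go in the continuation from $c$. Put $\theta=(T-k)_+(1-\delta)^k$. We show by backward induction that
\begin{equation}\label{eq:claim}
W_\tau(c)\le V_\tau(s_\tau(c))+(T-\tau+1)\theta\qquad\text{for all }c\in\mathcal C_\tau.
\end{equation}
Both sides vanish at time $T+1$. For $\tau\le T$, let $k'=\min\{k,T-\tau+1\}$. In the recursion for $W_t$, write $W_{t+1}=\delta W_{t+1}+(1-\delta)W_{t+1}$ and expand the second term repeatedly. This gives
\begin{equation}\label{eq:tele}
W_\tau(c)=\sum_{j=0}^{k'-1}(1-\delta)^j\,\E^{g^*}_c\big[r^0_{\tau+j}+\delta W_{\tau+j+1}(C_{\tau+j+1})\big]+(1-\delta)^{k'}\E^{g^*}_c\big[W_{\tau+k'}(C_{\tau+k'})\big].
\end{equation}
The last term is zero if $k'=T-\tau+1$, and it is at most $\theta$ otherwise.

Now replace each $W$ in the sum by the corresponding $V$. The weights $\delta(1-\delta)^j$ add up to at most one, so by the induction hypothesis the sum falls by at most $(T-\tau)\theta$. The resulting expression is the objective \eqref{eq:obj} at the point induced by $g^*$ from $c$. This point satisfies \eqref{eq:mass}--\eqref{eq:flow}. It also satisfies \eqref{eq:lpic}, which is \eqref{eq:ic} for $g^*$ multiplied by $\mu_b$. The expression is thus at most $V_\tau(s_\tau(c))$, which proves \eqref{eq:claim}. Averaging over $C_1$ gives $J^*\le\widehat V+T\theta$. \hfill$\square$

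\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Fix $\ell$ and $\varepsilon$, and let $\Phi$ be a 3-CNF formula with $n$ variables, where $n$ is large. By Bertrand's postulate there is a prime $q\in[1/\varepsilon,2/\varepsilon]$. Put
\[
B=\lfloor\log_2q\rfloor,\quad L=\big\lceil\sqrt{n/B}\,/\ell\big\rceil,\quad d=\ell L,\quad\nu=\lceil\varepsilon L\rceil,\quad I=L+\nu+1,\quad p_*=4^{-17\nu}.
\]
The formula has $O(n^3)$ distinct clauses. For large $n$ we can list them, with repetitions, so that they are indexed by $\{0,1\}^\nu$.

Assignments are encoded by symmetric $2d\times2d$ matrices over $\FF_q$ whose two diagonal $d\times d$ blocks are zero. Identify $\FF_q$ with $\{0,\dots,q-1\}$. Since $d^2B\ge n$, we can give each variable its own position among the lowest $B$ binary digits of the entries in the upper right block. Every such matrix then encodes an assignment, and every assignment has an encoding. The value of a variable can be read from one of the first $d$ rows.

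\subsection{The Instance}
We use the structure \eqref{eq:ds} with two agents and obedient strategies. The horizon consists of $\lceil2/(\varepsilon p_*)\rceil$ consecutive \emph{trials} and one final period. Certain events \emph{raise an alarm}, and one bit of the state records whether this has ever happened. The designer's only reward is $1$ in the final period if no alarm has been raised. Alarms have no other effect.

A trial has local times $0,1,\dots,I\ell$. Local time $j\ell$, for $1\le j\le I$, is called \emph{test $j$}. For $0\le j\le I$, a uniform vector $\omega_j\in\FF_q^{2d}$, independent of the past, enters the state at local time $j\ell$. The trial has four components.

\emph{1) Writing.} At local time $t<d$, the designer chooses row $t+1$ of the upper right block. This row is kept in the state for the next period only, when both agents observe it. Let $H_t$ be the symmetric matrix formed by the rows chosen before local time $t$ and their transposes, with zeros elsewhere. Thus $H_0=0$, and $H_t$ equals a final matrix $H$ for $t\ge d$. These matrices are not part of the state, but both agents know $H_t$ at local time $t$.

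\emph{2) Shares.} The state stores a \emph{share} $(\omega,v)\in\FF_q^{2d}\times\FF_q^{2d}$, initially $(\omega_0,0)$. At test $j$ the stored share is the \emph{old share} $(\omega_{j-1},v)$. The designer chooses $v_j\in\FF_q^{2d}$, and the \emph{new share} $(\omega_j,v_j)$ replaces the old one. An alarm is raised unless
\begin{equation}\label{eq:check}
\omega_j^\top v=\omega_{j-1}^\top v_j.
\end{equation}
At the end of each writing period $t$, after any replacement, the dynamics change the stored share $(\omega,v)$ to $(\omega,\,v+(H_{t+1}-H_t)\omega)$. This update needs only the row just chosen. It keeps the \emph{error} $v-H_t\omega$ constant for as long as a share is stored. Let $e_j$ be the error of the share with vector $\omega_j$, so that $e_0=0$. Since $H_{j\ell}$ is symmetric, \eqref{eq:check} is equivalent to
\begin{equation}\label{eq:check2}
\omega_j^\top e_{j-1}=\omega_{j-1}^\top e_j.
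\end{equation}

\emph{3) Bets.} An agent's action, and likewise its message, is a set of at most two shares. Any nonempty action raises an alarm. Agent 1 is \emph{active} at odd tests and agent 2 at even tests. The agent active at test $j$ observes the unordered pair $\{\omega_{j-1},\omega_j\}$. For action $u$ it receives
\[
\tfrac12+\tfrac12\ind\{\text{old share}\in u\}-\tfrac12\ind\{\text{new share}\in u\}.
\]
All other rewards of the agents equal $1/2$. The private information $P^i_t$ consists only of these pairs and the rows in component 1, at the times stated.

\emph{4) Clause check.} An independent fair bit enters the state with each of $\omega_{L+1},\dots,\omega_{L+\nu}$. These bits are stored, and they select a clause. At test $I-1$ the designer names a literal of that clause and a vector $y\in\FF_q^{2d}$, and both are stored. The vector $y$ is claimed to be the row of $H$, say row $\iota$, that holds the variable of this literal. At test $I$ an alarm is raised unless $y$ makes the literal true and $y^\top\omega_I$ equals coordinate $\iota$ of $v_I$.

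Each agent's reward depends only on the state, the designer's action and its own action. The designer thus obtains a safe rule by fixing its action and recommending a best action to each agent. So the problem without lag is feasible.

We will use the following fact about timing. At test $j$, the common information consists of all states, messages and actions \emph{strictly before} local time $(j-1)\ell$. It covers everything up to local time $(j-2)\ell$, and it predates $\omega_{j-1}$ and $\omega_j$.

\subsection{Satisfiable Formulas}
Suppose $\Phi$ is satisfiable. Let the designer write a fixed satisfying matrix $H$ in every trial, choose $v_j=H_{j\ell}\omega_j$, name a true literal with its true row, and always recommend $\emptyset$. At records that have probability zero under this play, let it use safe rules. No alarm is raised, so its reward is $1$.

We check that this strategy is $0$-CISR. If the common information has probability zero, then so does every extension of it. All rules in \eqref{eq:ic} are then safe. If it has positive probability, only an agent active at some test $j$ could gain. This agent was not active at local time $(j-1)\ell$. Apart from the pair $\{\omega_{j-1},\omega_j\}$, its information is therefore independent of $(\omega_{j-1},\omega_j)$. Given its information, the two shares $(\omega_{j-1},H_{j\ell}\omega_{j-1})$ and $(\omega_j,H_{j\ell}\omega_j)$ have the same law. Every action then has expected reward $1/2$. Hence $J^*=1$.

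\subsection{Unsatisfiable Formulas}
Suppose $\Phi$ is unsatisfiable, and let $g$ be any $\varepsilon$-CISR strategy. Fix a trial and a record of positive probability at its local time $0$. All probabilities below are under $g$ and obedience, conditional on this record. Let $\rho$ be the probability that an alarm is raised during the trial. We show that $\rho>\varepsilon p_*$. Assume instead that $\rho\le\varepsilon p_*$.

The matrix $H$ always violates some clause. Call the first such clause in the list the \emph{target}. Let $E_j$ be the event that $e_0=\dots=e_j=0$ and that the clause bits drawn up to local time $j\ell$ agree with the index of the target. The second condition is vacuous for $j\le L$, and $H$ is complete before the first bit is drawn. So $E_j$ is determined by the play up to and including local time $j\ell$. Let $E_{-1}$ be the sure event, and put $p_j=\PP(E_j)$. Then $p_{-1}=p_0=1$.

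\emph{Step 1: A correct share is rarely followed by a wrong one.} We claim that, for $1\le j\le I$,
\begin{equation}\label{eq:step1}
\PP(E_{j-2},\ e_{j-1}=0,\ e_j\ne0)\le3\varepsilon p_{j-2}+\rho.
\end{equation}
Let $M$ be the message to the agent active at test $j$. Consider the deviation that obeys when $M\ne\emptyset$ and otherwise plays
\[
\big\{(\omega,H_{j\ell}\omega):\ \omega\in\{\omega_{j-1},\omega_j\}\big\}.
\]
It changes the agent's reward by $\frac12\ind\{M=\emptyset\}(\ind\{e_{j-1}=0\}-\ind\{e_j=0\})$. The expected change is at most $\varepsilon$ given any realization of the common information, and the common information determines $E_{j-2}$. Summing over the realizations in $E_{j-2}$ gives
\[
\PP(E_{j-2},M=\emptyset,e_{j-1}=0,e_j\ne0)\le2\varepsilon p_{j-2}+\PP(E_{j-2},M=\emptyset,e_{j-1}\ne0,e_j=0).
\]
On the last event, \eqref{eq:check2} shows that either the check fails or $\omega_j^\top e_{j-1}=0$. The vector $\omega_j$ is uniform and independent of $E_{j-2}$ and $e_{j-1}$ taken together. Hence
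\[
\PP(E_{j-2},\ e_{j-1}\ne0,\ \omega_j^\top e_{j-1}=0)\le p_{j-2}/q\le\varepsilon p_{j-2}.
\]
The events $\{M\ne\emptyset\}$ and $\{M=\emptyset\text{ and the check fails}\}$ are disjoint, and each raises an alarm. Their probabilities add up to at most $\rho$. These bounds prove \eqref{eq:step1}.

\emph{Step 2: The shares stay correct with non-negligible probability.} Put $\theta_j=1/2$ for $L<j\le L+\nu$, and $\theta_j=1$ otherwise. Consider the event that $E_{j-1}$ holds and that the bit drawn at test $j$, if any, agrees with the target. It has probability $\theta_jp_{j-1}$. On this event, $E_j$ can fail only through the event in \eqref{eq:step1}. Thus
\begin{equation}\label{eq:rec}
p_j\ge\theta_jp_{j-1}-3\varepsilon p_{j-2}-\rho.
\end{equation}
We deduce by induction that
\begin{equation}\label{eq:ratio}
p_j\ge(\theta_j-16\varepsilon)\,p_{j-1}\qquad(1\le j\le I).
\end{equation}
Every factor $\theta_j-16\varepsilon$ lies in $[1/4,1]$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, the product of the first $I-1$ factors is at least $4^{-16\varepsilon L-\nu}\ge p_*$. So if \eqref{eq:ratio} holds for all indices below $j$, then $p_*\le p_{j-2}\le4p_{j-1}$. It follows that
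\[
3\varepsilon p_{j-2}+\rho\le4\varepsilon p_{j-2}\le16\varepsilon p_{j-1},
\]
and \eqref{eq:rec} gives \eqref{eq:ratio} for $j$. In particular, $p_{I-1}\ge p_*$ and $p_I\ge\frac34p_{I-1}$.

\emph{Step 3: The clause check.} Suppose that $E_I$ holds and no alarm is raised. The selected clause is violated by $H$, yet $y$ makes one of its literals true. So $y$ differs from row $\iota$ of $H$, which we call $\bar y$. Since $v_I=H\omega_I$, the final check gives $(y-\bar y)^\top\omega_I=0$. But $y$, $\bar y$ and $E_{I-1}$ are determined before $\omega_I$ is drawn. Therefore
\[
p_I\le\rho+p_{I-1}/q\le2\varepsilon p_{I-1},
\]
which contradicts Step 2.

Each trial thus raises an alarm with conditional probability greater than $\varepsilon p_*$, whatever happened before it. Hence
\[
J^*_\varepsilon\le(1-\varepsilon p_*)^{2/(\varepsilon p_*)}\le\exp(-2)<1/4.
\]

\subsection{Size of the Instance}
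A number in $[J^*-1/4,J^*_\varepsilon]$ is at least $3/4$ if $\Phi$ is satisfiable, and it is less than $1/4$ otherwise. Every stage variable consists of $O(d)$ field elements and $O(\nu)$ bits, and $\nu\le d$. Also $T=\lceil2\cdot4^{17\nu}/\varepsilon\rceil(I\ell+1)+1$. For $n$ large in terms of $\ell$ and $\varepsilon$, we therefore have, with absolute constants,
\[
\log D=O(dB),\qquad\log T=O(\varepsilon L),\qquad\frac\ell\varepsilon\,\log T\,\log D=O(d^2B)=O(n).
\]
With the last increment as the summary, the instance can be written in time $\poly(D,T)$. This is $2^{O(\sqrt n)}$ for fixed $\ell$ and $\varepsilon$. The first running time in the theorem would then decide $\Phi$ in time $2^{O(\kappa n)+o(n)}$, and the second in time $2^{o(n)}$. For a small enough absolute $\kappa$, both contradict ETH. \hfill$\square$

\section{Proof of Theorem~\ref{thm:nonmyopic}}\label{app:nonmyopic}
We modify the construction of Section~\ref{sec:alg} so that plans also cover play after deviations.

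\emph{Linearity:} By Assumption~\ref{as:complete}, an increment $z$ specifies private information $p(z)$, a designer's choice $a(z)$, and agents' actions $u(z)$. Let $\chi_t(z\mid s)$ be the probability under $\pi_t(\cdot\mid s)$ and $Q_t$ that $P_t^{0:K}=p(z)$ and that the choices $a(z),u(z)$ produce $z$. At record $c$, under a rule $\phi$ and any fixed strategies of the agents, $z$ has probability
\begin{equation}\label{eq:factor}
\phi\big(a(z)\mid p^0(z)\big)\ \chi_t(z\mid s_t(c))\ \ind\{\text{the agents choose $u(z)$ given $c,p(z),a(z)$}\}.
\end{equation}
The nodes for $(\tau,s)$ are now all strings of length less than $k$, within the horizon, along which $\chi$ is positive. We keep \eqref{eq:mass} and replace \eqref{eq:flow} by
\[
\mu_{wz}=y_w\big(a(z)\mid p^0(z)\big).
\]
The plan uses $y_w/\mu_w$ when $\mu_w>0$, and an arbitrary rule otherwise. Then $\mu_w$ is the product of the designer's probabilities along $w$. Fix the agents' strategies, a node $b$, and a time from $t(b)$ on that the plan covers. By \eqref{eq:factor}, $\mu_b$ times the expected reward of any player at that time, in the continuation from $b$, is linear in $y$.

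\emph{Constraints:} The \emph{truncated gain} is defined as in Definition~\ref{def:cisr}, but it counts only rewards before time $t+\Lambda$. For any deviation, the omitted rewards change the gain by at most $\gamma^\Lambda$. In place of \eqref{eq:lpic}, we require
\begin{equation}\label{eq:trunc}
\mu_b\cdot(\text{truncated gain of agent $i$ at $(t,b)$ under the plan})\le\gamma^\Lambda\mu_b
\end{equation}
for all $i$, all $t\le T$ with $\lambda(t)\ge\tau$ and $t+\Lambda\le\tau+k$, and all nodes $b$ with $t(b)=\lambda(t)$.

This requirement has a linear description of size $D^{O(k)}$, by the usual best-response recursion \cite{vS}. Indeed, Assumption~\ref{as:complete} gives the agent perfect recall. Its information sets after $b$, at times $t,\dots,\min\{T,t+\Lambda-1\}$, therefore form a forest. For such a set $\mathsf I$ and an action $u$, let $\varrho(\mathsf I,u)$ be $\mu_b$ times the expected normalized, discounted reward collected on $\mathsf I$ when the agent plays toward $\mathsf I$ and then chooses $u$. This quantity is linear in $y$. Introduce variables $v_{\mathsf I}$ with
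\[
v_{\mathsf I}\ge\varrho(\mathsf I,u)+\sum_{\mathsf I'\text{ immediately following }(\mathsf I,u)}v_{\mathsf I'}\qquad\text{for all }u.
\]
By backward induction, the least possible sum of $v_{\mathsf I}$ over the roots is $\mu_b$ times the agent's best truncated payoff. We obtain \eqref{eq:trunc} by bounding this sum by $\mu_b$ times the truncated payoff of $h^i$, plus $\gamma^\Lambda\mu_b$.

An optimal strategy $g^*$, restricted to the $k$ periods from any record, satisfies \eqref{eq:trunc}. The reason is that a deviation followed by a return to $h^i$ has full gain at most zero, and hence truncated gain at most $\gamma^\Lambda$. In particular, every program is feasible.

\emph{The strategy:} Put $\delta_j=\delta$ for $j<k-1$, and $\delta_{k-1}=1$. The restart chain now restarts after time $t$ with probability $\delta_{t-\Theta_t}$. The objective of the program for $(\tau,s)$ is
\[
\sum_{j=0}^{\min\{k-1,T-\tau\}}(1-\delta)^j\,\E\big[r^0_{\tau+j}+\delta_jV_{\tau+j+1}(S_{\tau+j+1})\big],
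\]
with the expectation under the plan and $h$. It is linear in $y$ by \eqref{eq:factor}.

Define $g$ by \eqref{eq:g}, with the following update. Let $\tilde\alpha$ be the probability vector with $\tilde\alpha(\tau)$ proportional to $\alpha_c(\tau)\,\phi^\tau(c)(a(z)\mid p^0(z))$, and put
\[
\alpha_{cz}(\tau)=(1-\delta_{t-\tau})\tilde\alpha(\tau)\quad(\tau\le t),\qquad\alpha_{cz}(t+1)=\sum_\tau\delta_{t-\tau}\tilde\alpha(\tau).
\]
If the normalizing constant is zero, put $\alpha_{cz}(t+1)=1$. Plans of age $k$ or more always have weight zero and are omitted.

Only the first factor in \eqref{eq:factor} depends on the plan. So the proof of Lemma~\ref{lem:mix} applies, with these same weights, to arbitrary strategies of the agents. Moreover, $\alpha_c(\tau)>0$ implies that the plan started at $c_\tau$ has $\mu_w>0$ at the node $w$ leading to $c$. The running time is bounded as in Corollary~\ref{cor}.

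\emph{Reward:} Splitting at the first restart, as in Appendix~\ref{app:main}, gives $J(g)=\E[V_1(S_1)]$. Since $\delta_{k-1}=1$, the last term of \eqref{eq:tele} is now part of the objective. The induction for \eqref{eq:claim} therefore holds with no error term, and $J(g)\ge J^*$.

\emph{Incentives:} Fix $t$, a record $b\in\mathcal C_r$ with $r=\lambda(t)$, and a deviation of agent $i$. Evaluate both the deviation and $h^i$ in the restart chain started at $b$. The process $\Theta$ has the same law in both cases, so we may condition on it.

Suppose that $\Theta_r=\tau$ with $r-\tau\le k-\ell-\Lambda$. Then $t+\Lambda\le\tau+k$. So \eqref{eq:trunc} applies to the current plan at a node of positive weight, and no restart is forced before time $t+\Lambda$. With probability at least $1-(\ell+\Lambda)\delta$, no restart occurs at times $r+1,\dots,t+\Lambda-1$. In that case the truncated gain and the omitted rewards each contribute at most $\gamma^\Lambda$. In all other cases the gain is at most $1$. Hence
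\[
\max_i\Gamma^i_t(g;b)\le2\gamma^\Lambda+(\ell+\Lambda)\delta+\eta(b)\le\frac\varepsilon2+\eta(b),\qquad\text{where}\quad\eta(b)=\sum_{\tau:\ r-\tau>k-\ell-\Lambda}\alpha_b(\tau).
\]
Finally, run the restart chain from time $1$ under arbitrary strategies of the agents. Since $\alpha_{C_r}$ is the conditional law of $\Theta_r$ given $C_r$,
\[
\E[\eta(C_r)]=\PP(r-\Theta_r>k-\ell-\Lambda)\le(1-\delta)^{k-\ell-\Lambda}\le\varepsilon\beta/2.
\]
Markov's inequality gives $\PP(\eta(C_r)>\varepsilon/2)\le\beta$, which completes the proof. \hfill$\square$

\end{document}
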